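# SHARP TRANSFER OF COORDINATE ERROR TO HALFSPACE DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Halfspace depth is often computed from estimated coordinates. If those coordinates have root mean square (RMS) error $\delta$, how large can the RMS error of the depths be? The analysis of Iso-depth gives the upper bound $\delta^{2/3}$, assuming a density bounded below on a convex body and bounded densities for all one-dimensional projections.

We show that the exponent $2/3$ is optimal under these assumptions in every dimension $d\ge2$. If the density is also bounded above, the optimal exponent is one. Depth is then Lipschitz in mean square for $d\ne2$, and Lipschitz up to a factor $\sqrt{\log\log(1/\delta)}$ for $d=2$. The density may be discontinuous and the perturbation adversarial. The second moment is the critical one: for $d\ge2$, control of a $p$th moment with $p<2$ gives the optimal exponent $2p/(p+2)$ for mean depth error. For bounded densities, our results remove the embedding term from the out-of-sample rate of Iso-depth.

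## 1 INTRODUCTION

Iso-depth embeds manifold data with ISOMAP and ranks observations by their halfspace depth in the embedding (Anonymous, 2027). The depth-specific step in its analysis converts RMS coordinate error $\delta$ into RMS depth error $\delta^{2/3}$. That proof bounds the change in probability of the worst halfspace and charges it to every observation. Each observation, however, uses its own minimizing halfspace. We ask whether one perturbation can damage the minimizing halfspaces of many observations at once.

Existing stability results do not decide this. Pagès & Panloup (2026) bound a supremum of probability differences by a fractional power of a Wasserstein distance. Leeb (2025) obtains linear bounds for averages over halfspaces, in terms of maximal displacements. Loeper (2006) bounds a negative Sobolev norm linearly by the quadratic Wasserstein distance when both densities are bounded. In our problem a separate halfspace is selected at each point, the selection depends on the perturbation, and the perturbed law may be discrete.

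Selecting a hyperplane through each point leads to a Nikodym-type maximal operator. For arbitrary selections, the argument of Córdoba (1977) loses a logarithmic factor, and Nikodym sets rule out a uniform $L^2$ bound (Falconer, 1986). A Lipschitz estimate must therefore use the fact that the halfspaces are minimizers. The classical tool is Dupin's theorem, which places a point at the barycenter of its minimizing section. It can fail for discontinuous densities, where a whole flat piece of a depth contour may share one minimizer (Nagy et al., 2019).

We prove a quantitative substitute. A nearly flat piece of a contour forces a kink in halfspace probability as the halfspace is tilted. Summed over scales, these kinks form a Hilbert transform of the density, which a bounded density keeps small on average. This yields a Carleson condition and removes the logarithm.

The lower bounds reverse this mechanism. We build kinks into a density so that many points have minimizing hyperplanes through a common axis, and then move a small mass across that axis.

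## 2 SETTING

### 2.1 Population level

The halfspace depth $D(z,P)$ is the infimum of $P(H)$ over closed halfspaces $H\subset\mathbb R^d$ containing $z$ (Tukey, 1975). Let $Z$ and $\hat Z$ be jointly distributed random vectors with laws $P$ and $\hat P$. Define

$$\Delta=\big|D(Z,P)-D(\hat Z,\hat P)\big|,\qquad \delta_p=\big(\mathbb E|Z-\hat Z|^p\big)^{1/p},\qquad \delta=\delta_2 .$$

Both the scored point and the reference law are perturbed. We write $\|\Delta\|_q=(\mathbb E\Delta^q)^{1/q}$ and place no assumption on $\hat P$. We compare two conditions on $P$.

**(A)** $P$ has a density $f$ that vanishes outside a compact convex set $S$ with nonempty interior. On $S$, $f\ge f_{\min}>0$. Every one-dimensional orthogonal projection of $P$ has density at most $M$.

**(B)** Condition (A) holds and $f\le f_{\max}<\infty$.

Condition (A) is the distributional assumption of Theorem 3 in Anonymous (2027). Under (B), the bound on projections follows from the other requirements.

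### 2.2 Sample level

Let $Z_1,\dots,Z_n$ be i.i.d. from $P$, and let $\hat Z_1,\dots,\hat Z_n$ be arbitrary estimates of them. Denote the empirical laws by $P_n$ and $\hat P_n$, and the RMS coordinate error after optimal rigid alignment by $\delta_{\mathrm{emb},n}$. The embedding term in the Iso-depth analysis is

$$\|T_2\|_{n,2}=\Big[\frac1n\sum_{i=1}^n\big\{D(Z_i,P_n)-D(\hat Z_i,\hat P_n)\big\}^2\Big]^{1/2}.$$

The known bound under (A) is $O_p(n^{-1/2}+\delta_{\mathrm{emb},n}^{2/3})$.

## 3 TRANSFER RATE

Set $\psi_d(\delta)=\delta$ for $d\ne2$, and $\psi_2(\delta)=\delta\sqrt{\log\log(16+1/\delta)}$.

**Theorem 1 (Linear transfer)** *Suppose (B) holds. For every $\hat Z$,*

$$\|\Delta\|_2\le C\,\psi_d(\delta),$$

*where $C$ depends only on $d$, $\operatorname{diam}S$, $f_{\min}$ and $f_{\max}$. When $d=2$, we also have $\|\Delta\|_q\le C_q\delta$ for $1\le q<2$. Conversely, for every such $P$ there is $c>0$ such that, for all small $\delta$, some $\hat Z$ has $|\hat Z-Z|=\delta$ and $\mathbb E\Delta\ge c\delta$.*

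The proof reduces $\Delta$ to an average over a slab around a nearly minimizing hyperplane. The Hilbert transform controls the diameter $\ell$ of the set of points sharing that hyperplane. The mass of those points per unit thickness is at most of order $\ell^{d-1}$. For $d\ge3$, the extra power of $\ell$ makes the resulting estimates summable. Appendix B contains the proof.

## 4 NECESSITY OF THE ASSUMPTIONS

Without the upper bound on $f$, the worst-halfspace estimate is attained by a fixed fraction of the population.

**Theorem 2 (Optimality of the exponent 2/3)** *Let $d\ge2$. There are $S$, $f_{\min}$, $M$ and $c>0$, depending only on $d$, with the following properties.*

1. *For every small $t>0$, there are $P$ satisfying (A) and $\hat Z$ with $\delta\le t$ and*
$$\Pr\big(\Delta\ge c\,t^{2/3}\big)\ge c .$$
2. *For one fixed $P$ satisfying (A), there is a sequence of perturbations with $\delta\to0$ and*
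$$\|\Delta\|_2\ge c\,\delta^{2/3}\{\log(1/\delta)\}^{-(2d+1)}.$$

In these examples $\hat Z$ is a function of $Z$. Apply that function to an i.i.d. sample. The uniform law of large numbers for halfspaces gives $\|T_2\|_{n,2}\to\|\Delta\|_2$, while $\limsup_n\delta_{\mathrm{emb},n}\le\delta$, almost surely. Thus no argument using only (A) and RMS coordinate error can improve the sample exponent.

The second moment in Theorem 1 cannot be weakened either.

**Theorem 3 (Moments below two)** *Let $d\ge2$ and $1\le p<2$. Under (B), every $\hat Z$ satisfies*

$$\mathbb E\Delta\le C\,\delta_p^{2p/(p+2)}.$$

*For one fixed $P$ satisfying (B), there is a sequence of perturbations with $\delta_p\to0$ and*

$$\mathbb E\Delta\ge c\,\delta_p^{2p/(p+2)}\{\log(1/\delta_p)\}^{-4(d-1)}.$$

Appendix C gives the constructions.

## 5 CONSEQUENCES FOR ISO-DEPTH

**Corollary 4 (Embedding term)** *Suppose (B) holds, $d\ge2$, and $\delta_{\mathrm{emb},n}=O_p\{(\log n/n)^{1/d}\}$. Then*

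$$\|T_2\|_{n,2}=O_p\big[\psi_d\{(\log n/n)^{1/d}\}\big].$$

ISOMAP has this coordinate rate under Theorem 2 of Anonymous (2027). For $d\ge3$, the depth bound therefore improves from $(\log n/n)^{2/(3d)}$ to $(\log n/n)^{1/d}$.

**Corollary 5 (Out-of-sample error)** *Let $d\ge2$. Assume (B) and the hypotheses of Theorem 4 of Anonymous (2027), including exact empirical risk minimization and its network approximation condition. The out-of-sample RMS error of the neural Iso-depth estimator satisfies*

$$\mathcal E(\hat f)=O_p\big\{(\log n/n)^{1/(d+2)}\big\}.$$

The earlier bound has the additional term $(\log n/n)^{2/(3d)}$, which dominates when $d\ge5$.

## 6 CONCLUSION AND LIMITATIONS

For $d\ge2$, the optimal exponent for transferring RMS coordinate error to RMS depth error is $2/3$ under (A) and one under (B).

We do not know whether the factor $\sqrt{\log\log(1/\delta)}$ is necessary in the plane. Our constants depend on the dimension. The lower bounds use adversarial perturbations, and we do not claim that ISOMAP produces them. The corollaries are upper bounds for the existing estimator and are not minimax statements.

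## A BACKGROUND

We use four standard facts. The first two are in Grafakos (2014, Sections 2.1 and 5.1).

**(F1)** The Hardy–Littlewood maximal operator $\mathcal M$ is bounded on $L^2(\mathbb R^d)$.

**(F2)** The maximal Hilbert transform

$$\mathcal H^*g(y)=\sup_{0<a<b}\Big|\int_{a<|t|<b}g(y+t)\,\frac{dt}{t}\Big|$$

satisfies $\|\mathcal H^*g\|_q\le Cq\|g\|_q$ for $q\ge2$. Expanding the exponential gives $c_0>0$, depending only on $f_{\max}$, such that $\int_I\exp(2c_0\mathcal H^*g)\le C|I|$ whenever $|g|\le f_{\max}\mathbf 1_I$ and $I$ is an interval.

**(F3) Carleson embedding.** Index events $E_Q$ of positive probability by a finite family of dyadic cubes. Suppose that inclusion and disjointness of cubes pass to the events. If weights $b_Q\ge0$ satisfy $\sum_{Q\subset Q_0}b_Q\le\Lambda\Pr(E_{Q_0})$ for every $Q_0$ in the family, then

$$\sum_Q b_Q\,\mathbb E[g\mid E_Q]^2\le4\Lambda\,\mathbb Eg^2\qquad(g\ge0).$$

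Indeed, put $g^*=\max_Q\mathbf 1_{E_Q}\mathbb E[g\mid E_Q]$. Passing to maximal cubes shows that those with $\mathbb E[g\mid E_Q]>t$ have total weight at most $\Lambda\Pr(g^*>t)$. Integration against $2t\,dt$ and Doob's inequality give the claim.

**(F4)** Under (B) with $d\ge2$, the $\infty$-Wasserstein distance satisfies $W_\infty(P,P_n)=O_p\{(\log n/n)^{1/d}\}$ for $d\ge3$ (García Trillos & Slepčev, 2015, Theorem 1.1). In the plane we use the classical matching bound $W_2(P,P_n)=O_p\{(\log n/n)^{1/2}\}$ of Ajtai, Komlós and Tusnády. Appendix B.6 derives the version needed for densities satisfying (B).

## B PROOFS OF THE UPPER BOUNDS

### B.1 Notation

Translate and rescale so that $S\subset[-1,1]^d$, and take $M\ge1$. Assume $0<\delta<\infty$. Write $D(z)=D(z,P)$ and $e=|Z-\hat Z|$. The function $D$ is $M$-Lipschitz, being an infimum of $M$-Lipschitz functions. Constants in $\lesssim$ have the dependence stated in Theorem 1.

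Step 1 reduces the problem to a linear operator. Step 2 estimates overlaps of its slabs, and Step 3 bounds its norm.

### B.2 Step 1: Reduction to nearly minimizing slabs

**Lemma 6** *Let $R=1+4\sqrt d$. There is a deterministic $v\ge0$, supported in $[-R,R]^d$, with $\|v\|_{L^2}\lesssim\delta$. There are also an event $\Omega_0$, a random halfspace $H$ with $Z\in\partial H$, and a random width $\varepsilon$ with the following properties. Off $\Omega_0$, $\Delta\lesssim e+\delta$. On $\Omega_0$, $\delta/(8M)\le\varepsilon\le1$ and*

$$P(H)\le D(Z)+16M\varepsilon,\qquad \Delta\lesssim\frac1\varepsilon\int_{\operatorname{dist}(z,\partial H)\le\varepsilon/\sqrt d}v(z)\,dz.\tag{1}$$

**Proof** Let $(Z^\circ,e^\circ)$ be an independent copy of $(Z,e)$. For a fixed halfspace $H$, put

$$\Phi(H)=\Pr\{\operatorname{dist}(Z^\circ,\partial H)\le2e^\circ\}.$$

Let $H_u$ and $\hat H_u$ have outer unit normal $u$ and boundaries through $Z$ and $\hat Z$, respectively. Membership of the independent copy can change only if $\operatorname{dist}(Z^\circ,\partial H_u)\le e+e^\circ$. Hence

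$$|P(H_u)-\hat P(\hat H_u)|\le4Me+\Phi(H_u).$$

Choose $u$ to minimize $\min\{P(H_u),\hat P(\hat H_u)\}$ within $\delta$. Both functions are upper semicontinuous in $u$, so the first suitable member of a dense sequence is a measurable choice. With $H=H_u$, both $\Delta$ and $P(H)-D(Z)$ are at most $\delta+4Me+\Phi(H)$.

Set $\Omega_0=\{\Phi(H)>\delta+4Me\}$ and $\varepsilon=\Phi(H)/(8M)$. Only the assertions involving $v$ remain.

Displacements $e^\circ\le\varepsilon$ contribute at most $4M\varepsilon=\Phi(H)/2$ to $\Phi(H)$. Put $\rho=\min(e^\circ,\sqrt d)$. Since $\operatorname{dist}(Z^\circ,\partial H)\le2\sqrt d$, on $\Omega_0$ we obtain

$$\Delta\le2\Phi(H)\le4\Pr\{\operatorname{dist}(Z^\circ,\partial H)\le2\rho,\ \rho\ge\varepsilon\mid Z,\hat Z\}.$$

On the last event, the ball $B(Z^\circ,4\rho)$ meets the slab in (1) in volume $\gtrsim\varepsilon\rho^{d-1}$. Thus (1) holds with

$$v(z)=\mathbb E\big[\rho^{1-d}\mathbf 1\{|z-Z^\circ|\le4\rho\};\ \rho>0\big].$$

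Finally, for $g\ge0$, Cauchy–Schwarz, $f\le f_{\max}$ and (F1) give

$$\int vg\lesssim\mathbb E[\rho\,\mathcal Mg(Z^\circ)]\lesssim\delta\|g\|_{L^2}.\qquad\blacksquare$$

For $d=1$, the average in (1) is at most $2\mathcal Mv(Z)$, which proves the upper bound in Theorem 1. From now on $d\ge2$.

Split $\Omega_0$ into $2d$ events according to the largest coordinate of the normal and its sign. It suffices to treat one such event $\Omega$. After permuting and reflecting coordinates, write $z=(s,y)\in\mathbb R^{d-1}\times\mathbb R$ and

$$H=\{y\le L(s)\},\qquad Z=(a,L(a)).$$

Here $L$ is affine, with slopes in $[-1,1]$ and intercept in $[-d,d]$. Define

$$\mathcal T=\{(s,y):|s|_\infty\le R,\ |y-L(s)|\le\varepsilon\},\qquad Av=\frac{\mathbf 1_\Omega}{\varepsilon}\int_{\mathcal T}v .$$

Then $\Delta\lesssim Av$ on $\Omega$. The operator $A$ maps functions on $\mathbb R^d$ to random variables. Its adjoint is $A^*g=\mathbb E[g\,\varepsilon^{-1}\mathbf 1_{\mathcal T};\Omega]$.

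### B.3 Step 2(A): Overlap of slabs

Identify $L$ with its coefficient vector in $\mathbb R^d$. Fix a power of two $r_*\in[2d,4d)$. For a dyadic cube $Q$ of side $r_Q\le r_*$, let

$$E_Q=\Omega\cap\{L\in Q,\ \varepsilon\le r_Q\},\qquad \lambda_Q=\frac{\Pr(E_Q)}{r_Q},\qquad b_Q=\frac{\Pr(E_Q)^2}{r_Q}.$$

Keep only cubes with $\Pr(E_Q)>0$. There are finitely many, with $N\lesssim\log(2+1/\delta)$ different side lengths.

We measure the flatness of the depth contour at $Z$ by

$$\ell(t)=\max\big\{|s-a|_\infty:\ (s,y)\in S,\ D(s,y)\ge D(Z),\ |y-L(s)|\le t\big\}.$$

This random function is nondecreasing and takes values in $[0,2]$. Its sum over scales is

$$V_r=\sum_{k\in\mathbb Z:\ \varepsilon\le2^k\le r}\ell(d\,2^k).$$

**Lemma 7** *For $g\ge0$, and for every event $E\subset E_Q$,*

$$\|A^*g\|_{L^2}^2\lesssim\sum_{Q'}b_{Q'}\,\mathbb E[g\mid E_{Q'}]^2,\tag{2}$$

$$\Pr(E)^2/r_Q\lesssim\mathbb E\big[\min\{\lambda_Q,\ \ell(d\,r_Q)^{d-1}\};E\big],\tag{3}$$

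$$\|A^*\mathbf 1_E\|_{L^2}^2\lesssim\mathbb E[1+V_{r_Q};E].\tag{4}$$

*In particular, $\lambda_Q\lesssim1$.*

**Proof** Inequality (2) follows Córdoba's argument. Mark a second independent outcome with primes. Vertical sections of $\mathcal T\cap\mathcal T'$ have length at most $2\min(\varepsilon,\varepsilon')$. They are empty unless $|L(s)-L'(s)|\le2\max(\varepsilon,\varepsilon')$. Within $[-R,R]^{d-1}$, this affine sublevel set has measure

$$\lesssim\min\{1,\ \max(\varepsilon,\varepsilon')/|L-L'|_\infty\}.$$

Therefore $|\mathcal T\cap\mathcal T'|/(\varepsilon\varepsilon')\lesssim1/r$, where $r$ is the smallest power of two that is at least $\max(\varepsilon,\varepsilon',|L-L'|_\infty)$.

The two outcomes belong to the events of equal or touching cubes of side $r$. Each cube has at most $3^d$ such neighbors. Expanding $\|A^*g\|_{L^2}^2$ and using $2xy\le x^2+y^2$ gives (2).

For (3), symmetry bounds $\Pr(E)^2$ by twice the probability that both outcomes lie in $E$ and $D(Z')\ge D(Z)$. Given the first outcome, this probability is at most $\lambda_Qr_Q$. Also, $Z'$ lies within vertical distance $d\,r_Q$ of the graph of $L$. It is therefore confined to a set of volume $\lesssim r_Q\,\ell(d\,r_Q)^{d-1}$. This proves (3), and taking $E=E_Q$ gives $\lambda_Q\lesssim1$.

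For (4), apply (2) to $\mathbf 1_E$. Ancestors of $Q$ contribute $\lesssim\Pr(E)^2/r_Q\lesssim\Pr(E)$. For each $Q'\subset Q$, apply (3) to $E\cap E_{Q'}$ and use $\ell^{d-1}\lesssim\ell$. $\blacksquare$

### B.4 Step 2(B): Flatness and the Hilbert transform

**Lemma 8** *If $E\subset E_Q$ has positive probability and $r=r_Q$, then*

$$\mathbb E[V_r\mid E]\lesssim\log\Lambda,\qquad \Lambda=2+r/\Pr(E).$$

**Proof** Fix an outcome in $E$ with $Z$ interior to $S$. Define

$$\varphi_0=\tfrac1{10}\min\{r,\operatorname{dist}(Z,\partial S)\},\qquad \Sigma=\{s:\ (s,y)\in S\text{ for some }y\text{ with }|y-L(s)|\le2\varphi_0\}.$$

Put $\sigma=2^{1-d}|\Sigma|\le1$ and $\varphi_1=\varepsilon/\sigma$.

*Geometry of the section.* The midpoint of $Z$ and any point of $S$ is the center of a ball of radius $5\varphi_0$ contained in $S$. Consequently,

$$s\in\tfrac12(a+\Sigma),\quad |y-L(s)|\le4\varphi_0\quad\Longrightarrow\quad(s,y)\in S.\tag{5}$$

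The set $\frac12(a+\Sigma)$ has measure $\sigma$.

The convex set $S\cap\{|y-L(s)|\le d\,r\}$ contains $Z'$ for every outcome in $E$. Its projection to the $s$-coordinates thus has measure $\gtrsim\Pr(E)/r$. Contracting it toward $Z$ by the factor $2\varphi_0/(d\,r)$ gives

$$\sigma\gtrsim(\varphi_0/r)^{d-1}/\Lambda.\tag{6}$$

Since $\ell$ is monotone and bounded,

$$V_r\lesssim1+\log\frac r{\varphi_0}+\log\frac1\sigma+\int_{\varphi_1}^{\varphi_0}\ell(t)\frac{dt}t.\tag{7}$$

The integral is omitted if $\varphi_1\ge\varphi_0$. We next bound it when $\varphi_1<\varphi_0$.

*Flatness forces a kink.* Write $F(L)=P\{y\le L(s)\}$. For $0<\varphi\le\varphi_0$, set

$$L_{i,\pm}(s)=L(s)\pm\varphi(s_i-a_i),\qquad \Gamma(\varphi)=\sum_{i=1}^{d-1}\sum_{\pm}\{F(L_{i,\pm})-F(L)\}.$$

Every tilted halfspace contains $Z$, so each summand is at least $-16M\varepsilon$ by (1).

Fix $t>0$ and suppose $\gamma=\varphi\ell(t)-t>0$. A point attaining $\ell(t)$ lies on or below the graph of $L_{i,\pm}-\gamma$ for some $i$ and sign. That point has depth at least $D(Z)$, so $F(L_{i,\pm}-\gamma)\ge D(Z)$.

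The band between $L_{i,\pm}-\gamma$ and $L_{i,\pm}$ stays within $4\varphi_0$ of $L$ over $[-1,1]^{d-1}$. By (5), it has probability at least $f_{\min}\sigma\gamma$. Hence

$$\Gamma(\varphi)\ge f_{\min}\sigma\{\varphi\ell(t)-t\}-C\varepsilon .$$

This inequality also holds when $\gamma\le0$.

Take $t=\varphi^2/\varphi_0$ and integrate against $d\varphi/\varphi^2$ over $[\varphi_1,\varphi_0]$. Using $\varepsilon/\varphi_1=\sigma$ and $\varphi_1^2/\varphi_0\le\varphi_1$, we get

$$\int_{\varphi_1}^{\varphi_0}\ell(t)\frac{dt}t\le C+\frac2{f_{\min}\sigma}\int_{\varphi_1}^{\varphi_0}\Gamma(\varphi)\frac{d\varphi}{\varphi^2}.\tag{8}$$

*Kinks sum to a Hilbert transform.* By Fubini's theorem, the last integral equals

$$\sum_{i=1}^{d-1}\int_\Sigma\int_{\mathbb R}f(s,L(s)+t)\,k_{|s_i-a_i|}(t)\,dt\,ds,$$

where

$$k_\beta(t)=\operatorname{sgn}(t)\Big\{\min\Big(\frac1{\varphi_1},\frac\beta{|t|}\Big)-\frac1{\varphi_0}\Big\}_+ .$$

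Let $k(t)=t^{-1}\mathbf 1\{\varphi_1<|t|<\varphi_0\}$. Comparing both kernels with $\beta t^{-1}\mathbf 1\{\beta\varphi_1<|t|<\beta\varphi_0\}$ gives

$$\|k_\beta-\beta k\|_{L^1}\le4\beta(1+|\log\beta|)\lesssim1\qquad(0<\beta\le2).$$

The total variation of $k$ is $4/\varphi_1$. A translation by at most $\varepsilon\le\varphi_1$ therefore changes $k$ by at most $4$ in $L^1$.

Fix $L_Q\in Q$. Define the deterministic objects

$$J=\{|s|_\infty\le1,\ |y-L_Q(s)|\le(d+2)r\},\qquad h=\mathcal H^*(f\mathbf 1_J),\qquad G=\mathbf 1_J\exp(c_0h),$$

where $\mathcal H^*$ acts in $y$. By (F2), $\|G\|_{L^2}^2\lesssim r$. Also $AG\ge1$ on $E$.

For $s\in\Sigma$, all points within $\varepsilon+\varphi_0$ of $L(s)$ lie in $J$. The kernel comparisons therefore bound the inner integral by $C+2h(s,y)$, for every $y$ with $|y-L(s)|\le\varepsilon$. Average over $\mathcal T\cap\{s\in\Sigma\}$, which has volume $2^d\varepsilon\sigma$. Jensen's inequality gives

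$$\frac1\sigma\int_{\varphi_1}^{\varphi_0}\Gamma(\varphi)\frac{d\varphi}{\varphi^2}\lesssim1+\log\frac{AG}\sigma .$$

Together with (6)–(8), this shows that almost surely on $E$,

$$V_r\lesssim\log\Lambda+\log(r/\varphi_0)+\log AG.\tag{9}$$

*Averaging over $E$.* Convexity of $S$ gives $\Pr\{\operatorname{dist}(Z,\partial S)\le t\}\lesssim t$. Hence

$$\mathbb E[\log(r/\varphi_0)\mid E]\le\log10+\int_0^\infty\min\{1,C\Lambda\exp(-x)\}\,dx\lesssim\log\Lambda.$$

Let $\bar V=\mathbb E[V_r\mid E]$, which is finite. By Jensen's inequality and (4),

$$\mathbb E[\log AG\mid E]\le\log\frac{\|G\|_{L^2}\|A^*\mathbf 1_E\|_{L^2}}{\Pr(E)}\le C+\tfrac12\log\{\Lambda(1+\bar V)\}.$$

Thus (9) gives $\bar V\le C\log\Lambda+C\log(1+\bar V)$. The last term is at most $\bar V/2+C'$, which proves the lemma. $\blacksquare$

### B.5 Step 3: Proof of Theorem 1

*Dimension $d\ge3$.* Let $\mathcal Q_k$ consist of the cubes with $2^{-k-1}<\lambda_Q\le2^{-k}$. Only $k\ge-C$ occur. Put $\tau=(d-2)/(d-1)>0$, so that $\min(\lambda,\ell^{d-1})\le\lambda^\tau\ell$. For $Q_0\in\mathcal Q_k$, inequality (3) and Lemma 8 give

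$$\sum_{Q\in\mathcal Q_k,\ Q\subset Q_0}b_Q\lesssim2^{-\tau k}\,\mathbb E[V_{r_{Q_0}};E_{Q_0}]\lesssim(1+|k|)2^{-\tau k}\Pr(E_{Q_0}).$$

Apply (F3) to each $\mathcal Q_k$ and sum over $k$. By (2), $\|A\|\lesssim1$. Lemma 6 now gives $\|\Delta\|_2\lesssim\delta$.

*Dimension $d=2$.* Cauchy–Schwarz gives $b_Q\mathbb E[g\mid E_Q]^2\le\lambda_Q\mathbb E[g^2;E_Q]$. Cubes with $\lambda_Q\le1/N$ therefore contribute at most $\mathbb Eg^2$ to (2). By (3) and Lemma 8, the other cubes satisfy (F3) with $\Lambda\lesssim\log(2+N)$. Thus $\|A\|^2\lesssim\log(2+N)$, and $\|\Delta\|_2\lesssim\psi_2(\delta)$.

For $q<2$, let $Q$ be one of the at most four cubes of side $r_*$, and put $E=E_Q\cap\{Av>t\delta\}$. By (4) and Lemma 8,

$$t\Pr(E)\lesssim\|A^*\mathbf 1_E\|_{L^2}\lesssim\big[\Pr(E)\log\{2+1/\Pr(E)\}\big]^{1/2}.$$

It follows that $\Pr(E)\le C_{q'}t^{-q'}$ for each $q'\in(q,2)$. Integrating the tail gives $\|\Delta\|_q\le C_q\delta$.

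*Converse.* Let $\hat Z=Z\pm\delta u$, with a fixed unit vector $u$ and an independent fair sign. The function $\hat D=D(\cdot,\hat P)$ is uniformly within $M\delta$ of $D$, and

$$\mathbb E\Delta\ge\frac{f_{\min}}2\int_S|\hat D(z+\delta u)-\hat D(z-\delta u)|\,dz.$$

Follow direction $u$ from an interior point $z_0$ to $\partial S$, where $D=0$. The signed integral along this segment telescopes, and its absolute value is at least $2\delta\{D(z_0)-4M\delta\}$. Integrate over $z_0$ in a small interior disc perpendicular to $u$, on which $D$ is bounded below. $\blacksquare$

### B.6 Remaining upper bounds

**Proof of the upper bound in Theorem 3** Replace $\hat Z$ by $Z$ on $\{e>t\}$. This event has probability at most $(\delta_p/t)^p$, so $\mathbb E\Delta$ changes by at most twice that amount. The remaining displacement has RMS at most $\delta_p^{p/2}t^{1-p/2}$. Theorem 1 gives

$$\mathbb E\Delta\lesssim(\delta_p/t)^p+\delta_p^{p/2}t^{1-p/2}.$$

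Choose $t=\delta_p^{p/(p+2)}$. $\blacksquare$

**The planar case of (F4)** A convex body is bi-Lipschitz equivalent to a square, so we may take $S=[0,1]^2$. Let $f_t$ and $f_{n,t}$ be the densities obtained by running the Neumann heat flow from $P$ and $P_n$ for time $t=1/n$. Each smoothing costs $O(\sqrt t)$ in $W_2$, and $f_t\ge f_{\min}$.

Solve $-\nabla^2\chi=f_{n,t}-f_t$ with Neumann boundary conditions. The path $(1-x)f_t+xf_{n,t}$, $0\le x\le1$, satisfies the continuity equation with flux $\nabla\chi$ and has density at least $(1-x)f_{\min}$. Its Wasserstein length is therefore at most $2f_{\min}^{-1/2}\|\nabla\chi\|_{L^2}$. Each cosine coefficient of $P_n-P$ has mean zero and variance $O(1/n)$, so

$$\mathbb E\|\nabla\chi\|_{L^2}^2\lesssim\frac1n\sum_{k\in\mathbb Z_{\ge0}^2\setminus\{0\}}\frac{\exp(-2\pi^2|k|^2/n)}{|k|^2}\lesssim\frac{\log n}n .$$

This is the standard heat-flow proof of the matching bound, due to Ambrosio, Stra and Trevisan. $\blacksquare$

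**Proof of Corollary 4** Condition on the sample and align the estimates, which leaves their depths unchanged. Couple a uniform index $I$ with $Z\sim P$ so that $\mathbb E|Z-Z_I|^2=W_2(P,P_n)^2$. Apply Theorem 1 to $(Z,Z_I)$ and to $(Z,\hat Z_I)$. Since $\psi_d$ is increasing,

$$\|T_2\|_{n,2}\lesssim\psi_d\{\delta_{\mathrm{emb},n}+W_2(P,P_n)\}.$$

Now use (F4) and $W_2\le W_\infty$. $\blacksquare$

**Proof of Corollary 5** Theorem 1, Assumption 1, and equations (12), (17) and (20) of Anonymous (2027) give

$$\mathcal E(\hat f)=O_p\big\{n^{-1/2}+\|T_2\|_{n,2}+W_n^{-1/d}+(W_n\log n/n)^{1/2}\big\},$$

where $W_n\asymp(n/\log n)^{d/(d+2)}$ is the network size. Substitute Corollary 4. $\blacksquare$

## C PROOFS OF THE LOWER BOUNDS

### C.1 A pencil of minimizing halfspaces

The construction uses the classical fact that the distance to a porous set has kinks on that set (see Lindenstrauss et al., 2012).

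Let $m=d-1$ and $S=[-1,1]^m\times[0,1]$. Let $U$ be the uniform law on $S$, and normalize $ds$ to have mass one on $[-1,1]^m$. Constants now depend only on $d$. Define

$$L_\theta(s)=\tfrac14+\theta(1+s_1),\qquad H_\theta=\{y\le L_\theta(s)\},\qquad \Theta(s,y)=\frac{y-1/4}{1+s_1}.$$

Every $\partial H_\theta$ contains the axis $\{s_1=-1,\ y=1/4\}$.

Take numbers $\eta_j\ge j^{-2}$, $j\ge5$, with $\sum_j\eta_j\le1/3$. Set

$$K=\big\{\theta\in[0,\tfrac1{32}]:\ \operatorname{dist}(\theta,2^{-j}\mathbb Z)\ge\eta_j2^{-j}\text{ for all }j\ge5\big\}.$$

The $j$th condition removes a fraction $2\eta_j$ of the interval, so $|K|\ge1/96$. Let $g$ be the distance to $K\cup\{|\theta|\ge1/6\}$, and let $\omega(t)=\{\log(2+1/t)\}^{-4}$.

Suppose a Borel function $a:\mathbb R\to\mathbb R^m$ satisfies

$$|a|\le\alpha,\qquad |a(\theta')-a(\theta)|\le\alpha\,\omega(|\theta'-\theta|)\quad(\theta\in K,\ \theta'\in\mathbb R).\tag{10}$$

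With $B=[-\frac12,\frac12]^m$ and $b=(\int_Bs_1^2\,ds)^{-1}$, define a finite measure $\mu$ by

$$\frac{d\mu}{dU}=1+\mathbf 1_B(s)\Big\{\frac1{100}\,\partial_y[g(\Theta)]+b\,s\cdot a(\Theta)\Big\}.\tag{11}$$

For small $\alpha$, this density lies in $[0.97,1.03]$. For $x=(s_0,L_\theta(s_0))$ and $\varphi\in\mathbb R^m$, write

$$H_{x,\varphi}=\{y\le L_\theta(s)+\varphi\cdot(s-s_0)\}.$$

**Lemma 9** *There are $\alpha,c_1,C_0>0$, depending only on $d$, such that the following hold for $\theta\in K$ and $|s_0|\le\alpha$.*

1. *A halfspace with $x$ on its boundary either equals $H_{x,\varphi}$ for some $|\varphi|\le C_0$, or has $\mu$-mass at least $\mu(H_\theta)+0.08$.*
2. *If $s_0=a(\theta)$ and $|\varphi|\le C_0$, then*
$$\mu(H_{x,\varphi})-\mu(H_\theta)\gtrsim|\varphi|\,\omega(|\varphi|).$$
*This difference is also $\gtrsim\eta_j^22^{-j}$ whenever $2^{-j}\le c_1|\varphi|$.*

**Proof** Consider a halfspace whose boundary meets $\{0\}\times[\frac14,\frac9{32}]$ and whose outer normal has $u_d\le0$. It contains the center of $S$, so its $U$-mass is at least $1/2$. By uniform continuity, the mass is at least $0.4$ when $u_d\le c$ and the boundary passes within $c$ of that segment. Since $U(H_\theta)=\frac14+\theta\le\frac9{32}$, the density bounds give assertion 1.

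For assertion 2, write $a=a(\theta)$ and consider the three terms in (11).

*First term.* The height of the tilted graph is distributed symmetrically about $y_0=\frac14+\theta-\varphi\cdot a$, which lies in $[0,\frac12]$ for small $\alpha$. The truncations of $y_0+t$ and $y_0-t$ to $[0,1]$ sum to at least $2y_0$. Hence

$$U(H_{x,\varphi})-U(H_\theta)\ge-\varphi\cdot a.$$

*Third term.* Between the two graphs over $B$, we have $|\Theta-\theta|\lesssim|\varphi|$. For small $|\varphi|$, both graphs stay in $S$. By (10), the contribution is

$$b\int_B(s\cdot a)\,\varphi\cdot(s-a)\,ds+O\{\alpha|\varphi|\omega(|\varphi|)\}=\varphi\cdot a+O\{\alpha|\varphi|\omega(|\varphi|)\}.$$

The same estimate holds when $|\varphi|$ is bounded away from zero, because the contribution and $\varphi\cdot a$ are both $O(\alpha)$.

*Second term.* For $s\in B$, $g(\Theta)$ vanishes when $y\le0$ or $y\ge1$. Also $g(\theta)=0$. The contribution is therefore exactly

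$$\frac1{100}\int_B g\Big(\theta+\varphi\cdot\frac{s-a}{1+s_1}\Big)\,ds.$$

The map $s\mapsto(s-a)/(1+s_1)$ has bounded Jacobian on $B$, and its image contains a fixed ball about zero. The integral is thus at least a constant times the average of $g$ over $[\theta-c|\varphi|,\theta+c|\varphi|]$. We may take $cC_0\le1/32$.

If $2^{-j}\le c|\varphi|/2$, this interval contains $\gtrsim2^j|\varphi|$ whole intervals of radius $\eta_j2^{-j}$ centered on $2^{-j}\mathbb Z$. On each one, $\int g\ge\eta_j^24^{-j}$. The contribution is consequently $\gtrsim\eta_j^22^{-j}$.

The smallest such $j$ gives $\gtrsim|\varphi|\omega(|\varphi|)$. For small $\alpha$, this absorbs the error from the third term. $\blacksquare$

The mass to be moved lies in the disjoint boxes

$$R_j=\{(s,y)\in S:\ 1+s_1\le2^{-j},\ \ 2^{-j}<\tfrac14-y\le2^{1-j}\},\qquad j\ge5.$$

Their uniform laws $U_j$ have projection densities $\lesssim2^j$. For $\theta\in K$ we have $R_j\subset H_\theta$, and

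$$R_j\subset H_{x,\varphi}\quad\text{unless}\quad2^{-j}\le2\sqrt m\,|\varphi|.\tag{12}$$

Define $\hat Z$ by lifting $Z$ vertically by $3\cdot2^{-j}$ when $Z\in R_j$, and leaving it fixed otherwise. The lifted box is disjoint from every $H_\theta$, $\theta\in K$. For any law $P$, therefore,

$$\hat P(H_\theta)=P(H_\theta)-P(R_j),\qquad \delta_p=3\cdot2^{-j}P(R_j)^{1/p}.\tag{13}$$

### C.2 Examples with a fixed distribution

**Proof of Theorem 2(2) and the lower bound in Theorem 3** Take $a=0$ and $\eta_j=j^{-2}$. Let $P$ be the normalization of

$$\mu_\beta=\mu+\beta\sum_{j\ge5}j^{-4}2^{-j}U_j ,$$

where $\beta\ge0$ is a small constant. Then (A) holds, and (B) holds if $\beta=0$.

By (12), a tilt excludes $\lesssim\beta|\varphi|\omega(|\varphi|)$ of the added mass. Moving its pivot from $0$ to $s_0$ shifts the graph vertically by at most $|\varphi||s_0|$. Lemma 9 thus gives, for $|\varphi|\le C_0$,

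$$\mu_\beta(H_{x,\varphi})-\mu_\beta(H_\theta)\ge|\varphi|\{c\,\omega(|\varphi|)-2|s_0|\}.$$

Let $X_j$ be the set of $x=(s_0,L_\theta(s_0))$ with $\theta\in K$ and $|s_0|\le c'j^{-4}$. Then $P(X_j)\gtrsim j^{-4m}$.

For small $c'$, the last display is nonnegative when $|\varphi|\ge8^{-j}$, and at least $-8^{-j}$ otherwise. Lemma 9(1) handles all remaining halfspaces. Hence $D(x,P)\ge P(H_\theta)-C8^{-j}$ on $X_j$. Points of $X_j$ are not moved, so (13) gives, for large $j$,

$$\Delta\ge P(R_j)-C8^{-j}\gtrsim P(R_j)\qquad\text{on }\{Z\in X_j\}.$$

If $\beta=0$, then $P(R_j)\asymp4^{-j}$. Thus $\delta_p\asymp2^{-j(1+2/p)}$ and $\mathbb E\Delta\gtrsim4^{-j}j^{-4m}$. This completes Theorem 3.

If $\beta>0$, then $P(R_j)\asymp j^{-4}2^{-j}$. Thus $\delta^{2/3}\asymp j^{-4/3}2^{-j}$ and $\|\Delta\|_2\gtrsim j^{-4-2m}2^{-j}$. Since $8/3+2m\le2d+1$, Theorem 2(2) follows. $\blacksquare$

### C.3 A graph with bounded projections

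To remove the logarithms, we place a fixed amount of mass at the exact pivots $(a(\theta),L_\theta(a(\theta)))$. That mass must have bounded projection densities. Shmerkin & Suomala (2015) construct random singular measures with this property. We need one carried by a graph, and give a deterministic example.

Let $\xi_k(\theta)\in\{0,1\}^m$ list the binary digits of the fractional part of $\theta$ in positions $mk^2+1,\dots,mk^2+m$. Define

$$w(\theta)=\sum_{k\ge1}2^{-k}\xi_k(\theta).$$

**Lemma 10** *If $\theta$ is uniform on $[0,1]$, all one-dimensional projections of $(w(\theta),\theta)$ have densities bounded by a constant depending only on $d$.*

**Proof** Let $w^k$ be the $k$th partial sum. Let $\nu_k$ be the law of $(w^k(\theta)+2^{-k}Y,\theta)$, where $Y$ is independent and uniform on $[0,1]^m$. Then $\nu_0$ is uniform on the unit cube and $\nu_{k+1}\le2^m\nu_k$.

For $k\ge1$, $w^k$ is constant on dyadic intervals of length $h_k=2^{-m(k^2+1)}$, which we call columns. The function $\xi_{k+1}$ has period $4^{-mk}h_k$ and is equidistributed over each period.

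Fix a unit vector $(u,u_0)\in\mathbb R^m\times\mathbb R$ and put $\tau=|u|$. The case $\tau=0$ is immediate. Otherwise let $\rho_k$ be the projected density of $\nu_k$, and let $k_0\ge1$ be the first index with $h_{k_0}\le\tau$. Only values of $\theta$ with $|t-u_0\theta|\le\sqrt m\,\tau$ contribute to $\rho_k(t)$.

If $k_0=1$, then $\rho_{k_0}\le2^m\rho_0\lesssim1$. If $k_0>1$, then $\tau<h_{k_0-1}\le1/4$, so $|u_0|\ge1/2$. Only $O(1)$ columns of level $k_0-1$ contribute to $\rho_{k_0-1}(t)$, each by at most $1/|u_0|$. Again $\rho_{k_0}\lesssim1$.

Now let $k\ge k_0$. The density $q$ of $2^{-k-1}u\cdot Y$ is log-concave and $\lesssim2^k/\tau$, so its total variation is $\lesssim2^k/\tau$. A level-$k$ column $I$ contributes to $\rho_{k+1}(t)-\rho_k(t)$ the amount

$$\sum_{\xi\in\{0,1\}^m}\int_I\big(\mathbf 1\{\xi_{k+1}(\theta)=\xi\}-2^{-m}\big)\,q\big(t-u_0\theta-u\cdot w^k-2^{-k-1}u\cdot\xi\big)\,d\theta .$$

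The first factor has a primitive that vanishes at the ends of $I$ and is bounded by $4^{-mk}h_k$. Integration by parts bounds the contribution by $C2^{-k}h_k/\tau$.

At most $C\tau/h_k$ columns contribute. For $|u_0|\ge1/2$ this follows from the restriction on $\theta$, and otherwise from $\tau\ge1/2$. Thus $\|\rho_{k+1}-\rho_k\|_\infty\lesssim2^{-k}$. Sum over $k$ and pass to the weak limit. $\blacksquare$

### C.4 The exact exponent

**Proof of Theorem 2(1)** Fix a large $j$. Let $j'=j+j_0$, where $j_0\ge0$ is a constant with $2\sqrt m\,2^{-j_0}\le c_1$. Take

$$\eta_i=i^{-2}+\tfrac1{10}\mathbf 1\{i=j'\},\qquad i\ge5.$$

These numbers sum to less than $1/3$.

*The pivots.* Let $\theta\in K$, $k\ge2$ and $i=m(k^2+1)$. If $|\theta'-\theta|<i^{-2}2^{-i}$, the two numbers share their first $i$ binary digits. Hence $|w(\theta')-w(\theta)|_\infty\le2^{-k}$. Taking the largest such $k$ and using $2^{-k}\lesssim k^{-8}$ gives

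$$|w(\theta')-w(\theta)|\lesssim\omega(|\theta'-\theta|).$$

If there is no such $k$, this bound is trivial. For a small constant $\gamma>0$, the function

$$a(\theta)=\frac{\gamma w(\theta)}{1-\gamma w_1(\theta)}$$

therefore satisfies (10).

The pivot $x_\theta=(a(\theta),L_\theta(a(\theta)))$ is the image of $(w(\theta),\theta)$ under the projective map

$$(w,\theta)\longmapsto\Big(\frac{\gamma w}{1-\gamma w_1},\ \frac14+\frac\theta{1-\gamma w_1}\Big).$$

This map preserves hyperplanes and is bi-Lipschitz near the unit cube. Within that cube, the preimage of a thin slab thus lies in a slab of comparable width. By Lemma 10, the law $\nu$ of $x_\theta$, for $\theta$ uniform on $[0,1/32]$, has bounded projection densities.

*Minimality.* For a small constant $\beta>0$, let

$$\mu'=\mu+\beta\nu+\beta2^{-j}U_j.$$

We claim that, for $\theta\in K$, $H_\theta$ minimizes $\mu'$ among halfspaces containing $x_\theta$. By Lemma 9(1), it suffices to consider tilts $|\varphi|\le C_0$ about $x_\theta$.

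Such a tilt removes $x_{\theta'}$ from $H_\theta$ only if

$$|\theta'-\theta|\le2|\varphi|\,|a(\theta')-a(\theta)|.$$

By (10), this first gives $|\theta'-\theta|\le|\varphi|$, and then $|\theta'-\theta|\le2\alpha|\varphi|\omega(|\varphi|)$. The loss from $\beta\nu$ is therefore $\lesssim\beta|\varphi|\omega(|\varphi|)$.

The loss from $\beta2^{-j}U_j$ is at most $\beta2^{-j}$. By (12), it occurs only when $2^{-j'}\le c_1|\varphi|$. In that case, Lemma 9(2) gives a gain $\gtrsim\eta_{j'}^22^{-j'}\gtrsim2^{-j}$. For small $\beta$, independent of $j$, the gain from $\mu$ covers both losses. This proves the claim.

*The distribution.* Replace $\nu$ by its convolution with the uniform law on a ball of radius $4^{-j}$, and normalize to obtain $P$. Condition (A) holds with constants independent of $j$. The convolution changes each halfspace mass by $O(4^{-j})$. Both $P$ and $\hat P$ have uniformly bounded projection densities, so both depth functions are uniformly Lipschitz.

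With probability at least a positive constant, $Z$ lies within $4^{-j}$ of some $x_\theta$ with $\theta\in K$. On this event $\hat Z=Z$, and the claim and (13) give

$$D(Z,P)\ge P(H_\theta)-C4^{-j},\qquad D(\hat Z,\hat P)\le P(H_\theta)-P(R_j)+C4^{-j}.$$

Since $P(R_j)\asymp2^{-j}$, we have $\Delta\gtrsim2^{-j}$ on this event, while $\delta\asymp2^{-3j/2}$. Given small $t$, choose $j$ so that $\delta\le t\lesssim\delta$. $\blacksquare$
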